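# Capacity Aggregation by Substitution: A Short Proof of Coarse-Control Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2026b) showed that the low-rank controls inside a group of frozen layers can be replaced by one control at the group boundary. For linear layers and controls, the replacement is exact and its rank is at most the sum of the ranks. For layers with bounded, Lipschitz Jacobians near the frozen trajectory, and sufficiently small Lipschitz controls, the error is quadratic in the control strength. We give a shorter proof of both statements under the original assumptions, by substituting an explicit trajectory into the controlled recursion. In the linear case, the frozen trajectory solves the recursion on a subspace whose codimension is at most the total rank. In the nonlinear case, its first-order correction solves the recursion up to a quadratic defect. The resulting constant is no larger than the original one. For a positive Jacobian bound, it is optimal in the limit of vanishing control strength.

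## 1 Introduction

State-based fine-tuning adapts a frozen network by adding small trainable controls to its hidden states (Zhang et al., 2025; Nguyen et al., 2026a). Each control has to be evaluated at inference time, so SURF (Nguyen et al., 2026b) keeps only one per group of layers. Its main theorem, *Coarse-Control Expressivity via Capacity Aggregation*, measures what this consolidation costs in rank and in accuracy.

The original proof has two unrelated parts. The linear part expands a difference of matrix products. The nonlinear part first estimates the displacement caused by the controls, and then feeds that estimate into a second recursion for the linearization error. This suggests two questions:

- **(RQ1)** Can the rank be bounded without expanding any product?
- **(RQ2)** Can the Taylor remainder be bounded without reference to the controlled trajectory?

Both answers are yes. Instead of analyzing the controlled trajectory, we write down a candidate for it and check how well the candidate obeys the controlled recursion. The technique is classical (Section 5). This note uses it to obtain the following:

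- A three-sentence proof of the rank bound for linear layers and controls.
- A proof of the quadratic bound, under the original smoothness and smallness assumptions, from one Taylor estimate and one Lipschitz inequality used twice.
- An explicit constant, and a scalar example showing that its small-control limit cannot be lowered when the Jacobian bound is positive.

## 2 Motivation

### 2.1 Counting Constraints in the Linear Case

The rank of a difference of linear maps is the codimension of the subspace on which they agree. The frozen and controlled networks agree whenever every control outputs zero along the frozen trajectory. A control of width $r_\ell$ imposes $r_\ell$ linear conditions on the input, so it is enough to count these conditions.

### 2.2 Choosing Where to Expand in the Nonlinear Case

Let $T_\ell$ be a controlled layer, $z_\ell$ the controlled trajectory, and $y_\ell$ its first-order approximation. The original proof takes a Taylor expansion along the displacement of $z_{\ell-1}$ from the frozen trajectory. That displacement is defined by a nonlinear recursion and has to be estimated first. We use the splitting

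$$z_\ell-y_\ell=\big[T_\ell(z_{\ell-1})-T_\ell(y_{\ell-1})\big]+\big[T_\ell(y_{\ell-1})-y_\ell\big].$$

The first bracket needs only a Lipschitz constant. The second, called the *defect*, does not involve $z$, and every point in it is given by a formula.

## 3 Methodology

This section fixes the setting and states the results. Appendix A matches the notation with that of Nguyen et al. (2026b), and Appendix B contains the complete proofs.

### 3.1 Consolidating a Group of Controls

**Frozen and controlled trajectories.** A group consists of layers $\Phi_1,\dots,\Phi_M:\mathbb R^d\to\mathbb R^d$ and controls $g_\ell=B_\ell\psi_\ell$, where $B_\ell\in\mathbb R^{d\times r_\ell}$ and $\psi_\ell:\mathbb R^d\to\mathbb R^{r_\ell}$. Put

$$r=\sum_{\ell=1}^M r_\ell,\qquad T_\ell=\Phi_\ell+g_\ell,\qquad F=\Phi_M\circ\cdots\circ\Phi_1.$$

An input $x$ generates two trajectories:

$$x_0=z_0=x,\qquad x_\ell=\Phi_\ell(x_{\ell-1}),\qquad z_\ell=T_\ell(z_{\ell-1}).$$

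In particular $x_M=F(x)$. Norms are Euclidean norms and their operator norms. Empty sums are zero and empty matrix products are the identity.

**Regularity.** The nonlinear case uses Assumption C.1 of Nguyen et al. (2026b). There is a convex compact set $\Omega$, with $x_0,\dots,x_M$ in its interior, such that the following hold.

- **(C1)** Each $\Phi_\ell$ is $C^1$ on $\Omega$, with $\|D\Phi_\ell\|\le\Lambda$ and with $D\Phi_\ell$ being $H$-Lipschitz there.
- **(C2)** Each $g_\ell$ is $L_\ell$-Lipschitz on $\Omega$. The *control strength* is $\gamma=\max_\ell\max\{\|g_\ell(x_{\ell-1})\|,L_\ell\}$.
- **(C3)** With $\Gamma_j=\sum_{i=0}^{j-1}(\Lambda+\gamma)^i$, we have $\gamma\Gamma_M\le\operatorname{dist}(\{x_0,\dots,x_M\},\partial\Omega)$.

Condition (C3) is the precise meaning of "$\gamma$ is sufficiently small". It places every point within distance $\gamma\Gamma_M$ of some $x_\ell$ in $\Omega$.

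**Theorem 3.1** (Nguyen et al., 2026b, Theorem 3.1, with an explicit constant).

**(i) Linear case.** *If all $\Phi_\ell$ and $\psi_\ell$ are linear, there is a linear map $G$ of rank at most $r$ such that $z_M=F(x)+G(x)$ for every $x$.*

**(ii) Nonlinear case.** *Assume (C1)–(C3). Write $J_\ell=D\Phi_\ell(x_{\ell-1})$ and $J_{j:i}=J_j\cdots J_i$, and define*

$$G(x)=\sum_{\ell=1}^M J_{M:\ell+1}B_\ell\psi_\ell(x_{\ell-1}).\tag{1}$$

*Then $G(x)$ lies in a subspace of dimension at most $r$, which may depend on $x$ but not on the maps $\psi_\ell$. For every $\gamma_0>0$, if $\gamma\le\gamma_0$ then*

$$\|z_M-F(x)-G(x)\|\le C(\gamma_0)\,\gamma^2,\tag{2}$$

*where*

$$C(\gamma_0)=\sum_{\ell=1}^M(\Lambda+\gamma_0)^{M-\ell}\Big(a_{\ell-1}+\tfrac H2a_{\ell-1}^2\Big),\qquad a_j=\sum_{i=0}^{j-1}\Lambda^i.\tag{3}$$

*This constant depends only on $M,\Lambda,H,\gamma_0$, and it is zero when $M=1$. In particular, for fixed $M,\Lambda,H$, the error is $O(\gamma^2)$ as $\gamma\to0$.*

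### 3.2 Size of the Constant

As $\gamma_0\to0$, the constant (3) tends to the value $C(0)$ given by the same formula. The next result, which is not needed for Theorem 3.1, shows that the proof loses nothing in this limit.

**Proposition 3.2** (Sharpness for Small Controls). *Fix $M\ge1$, $\Lambda>0$ and $H\ge0$. There are scalar layers, an input $x$, and controls of strength $\gamma$ that satisfy (C1)–(C3) for all small $\gamma>0$, and for which*

$$|z_M-F(x)-G(x)|=C(0)\gamma^2+O(\gamma^3).$$

*Hence, for any $\gamma_0>0$, no constant smaller than $C(0)$ is valid in (2).*

## 4 Comparison with the Original Proof

Step and equation numbers attributed to Nguyen et al. (2026b) follow their conference submission.

**What is removed.** Table 1 lists the differences. In the linear case, the matrix identity disappears. In the nonlinear case, the two estimates are no longer nested. They are two instances of one inequality, and the bound from the first is never substituted into the second.

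*Table 1: The two proofs of Theorem 3.1.*

| | Original proof | This proof |
|---|---|---|
| Rank bound | Telescoping identity, then rank inequalities for sums and products | One kernel inclusion |
| Increment in Taylor's formula | Displacement of the controlled trajectory | The explicit vector $y_{\ell-1}-x_{\ell-1}$ |
| Propagation of errors | A Lipschitz recursion feeding a Jacobian recursion | One Lipschitz inequality, used twice |
| Role of the bound on $z_\ell-x_\ell$ | Keeps $z_\ell$ in $\Omega$ and controls both remainders | Only keeps $z_\ell$ in $\Omega$ |

**What is kept.** Both proofs use the first-order correction and Taylor's inequality. Our check that $z_\ell\in\Omega$ is Step 1 of the original proof. Some such check is needed because nothing is assumed outside $\Omega$. If the bounds in (C1) and (C2) hold on all of $\mathbb R^d$, our argument can omit it, and a single recursion remains.

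**Constants.** Since $a_{\ell-1}\le\Gamma_{M-1}$ and $\sum_\ell(\Lambda+\gamma)^{M-\ell}=\Gamma_M$,

$$C(\gamma)\le\Gamma_M\Gamma_{M-1}\big(1+\tfrac H2\Gamma_{M-1}\big).$$

The right side is the constant in Equation (24) of the original proof, so that bound is recovered too. The improvement comes from keeping a separate bound for each layer. Doing the same in their Equation (21) would also give the limit $C(0)$.

## 5 Related Work

**Expressivity of Low-Rank Adaptation.** The statement of Theorem 3.1 is due to Nguyen et al. (2026b), and theirs is the only earlier proof of the whole statement that we know. The rank bound for products of matrices with low-rank updates appears in Zeng & Lee (2024, Section 2), also proved by telescoping. Viewing a finite-rank perturbation as agreement on a subspace of finite codimension is standard in operator theory; see, for example, Behrndt et al. (2014). We regard the kernel argument as folklore.

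**Linearization Along a Trajectory.** Li & Hao (2018) use a discrete Gronwall lemma to bound the change in a network's loss by a leading term plus quadratic penalties. Liu & Li (2026) analyze perturbed optimizer trajectories by transporting stepwise errors with the tangent propagators, which is close in form to the original proof.

**Approximate Solutions and Defects.** Inserting a truncated expansion into the exact equation, and then bounding the error through the defect, is a classical method of perturbation theory and numerical analysis. Hairer et al. (1993, Chapters I–II) present the underlying estimate as the "fundamental lemma" and as "Lady Windermere's fan". We take the idea from that tradition and prove the discrete version needed here.

## 6 Conclusion and Limitations

**Conclusion.** Both parts of the capacity aggregation theorem follow from testing an explicit trajectory in the controlled recursion. For linear layers and controls, the frozen trajectory has no defect on a subspace of codimension at most $r$. Under (C1)–(C3), the corrected trajectory has a defect of order $\gamma^2$.

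**Limitations.** The original argument is already elementary, so the gain is a shorter chain of reasoning, not a new technique. The nonlinear statement remains local, its subspace depends on the input, and its constant grows exponentially in $M$ when $\Lambda>1$. We show sharpness only in the limit $\gamma_0\to0$. Like the original theorem, the result gives no guarantee for SURF's learned routing.

## A Notations

| This note | Nguyen et al. (2026b) |
|---|---|
| Layers $1,\dots,M$ | Group $\mathcal G_c=\{s_c,\dots,e_c\}$ of size $M_c$ |
| $x$, $x_\ell$, $z_M$ | $\boldsymbol x_c$, the frozen trajectory $\boldsymbol x^0_\ell$, $\boldsymbol z_{e_c}$ |
| $F$, $G$, $F(x)+G(x)$ | $F_c$, $g_{\mathcal G_c}$, $\boldsymbol x_{c+1}$ |
| $L_\ell$, $C(\gamma_0)$ | $L_g^\ell$, $C_c$ |

## B Theoretical Results

### B.1 Proof of Theorem 3.1

**(i) Linear case.** The map $\Psi(x)=(\psi_1(x_0),\dots,\psi_M(x_{M-1}))\in\mathbb R^r$ is linear in $x$. If $\Psi(x)=0$, then $T_\ell(x_{\ell-1})=x_\ell$ for every $\ell$, so $z_M=x_M$. Thus the linear map $G=T_M\circ\cdots\circ T_1-F$ vanishes on $\ker\Psi$, and $\operatorname{rank}G\le\operatorname{rank}\Psi\le r$.

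**(ii) Nonlinear case.** By (1), $G(x)$ lies in the span of the $r$ columns of the matrices $J_{M:\ell+1}B_\ell$. It remains to prove (2).

Since $\Omega$ is convex, each $T_\ell$ is $(\Lambda+\gamma)$-Lipschitz on it. So for any sequence $(u_\ell)$, whenever $z_{\ell-1},u_{\ell-1}\in\Omega$,

$$\|z_\ell-u_\ell\|\le(\Lambda+\gamma)\|z_{\ell-1}-u_{\ell-1}\|+\|T_\ell(u_{\ell-1})-u_\ell\|.\tag{4}$$

*Substitute the frozen trajectory.* For $u_\ell=x_\ell$, the last term of (4) is $\|g_\ell(x_{\ell-1})\|\le\gamma$. By induction and (C3), $\|z_\ell-x_\ell\|\le\gamma\Gamma_\ell$ and $z_\ell\in\Omega$ for every $\ell$.

*Substitute the corrected trajectory.* Let $y_\ell=x_\ell+\delta_\ell$, where

$$\delta_\ell=\sum_{j=1}^{\ell}J_{\ell:j+1}\,g_j(x_{j-1}).$$

Then $y_0=z_0$ and $y_M=F(x)+G(x)$. Also $\|\delta_\ell\|\le\gamma a_\ell\le\gamma\Gamma_M$, so $y_\ell\in\Omega$. Since $\delta_\ell=J_\ell\delta_{\ell-1}+g_\ell(x_{\ell-1})$, the defect is

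$$T_\ell(y_{\ell-1})-y_\ell=\big[g_\ell(y_{\ell-1})-g_\ell(x_{\ell-1})\big]+\big[\Phi_\ell(y_{\ell-1})-\Phi_\ell(x_{\ell-1})-J_\ell\delta_{\ell-1}\big].$$

The first bracket has norm at most $\gamma\|\delta_{\ell-1}\|$ by (C2). The second equals $\int_0^1[D\Phi_\ell(x_{\ell-1}+t\delta_{\ell-1})-J_\ell]\,\delta_{\ell-1}\,dt$, so it has norm at most $\frac H2\|\delta_{\ell-1}\|^2$ by (C1). For $\gamma\le\gamma_0$, inequality (4) with $u_\ell=y_\ell$ therefore gives

$$\|z_\ell-y_\ell\|\le(\Lambda+\gamma_0)\|z_{\ell-1}-y_{\ell-1}\|+\gamma^2\Big(a_{\ell-1}+\tfrac H2a_{\ell-1}^2\Big).$$

Iterating from $z_0=y_0$ yields (2) with the constant (3). For $M=1$ that constant is zero because $a_0=0$. ∎

### B.2 Proof of Proposition 3.2

Take $d=1$, $x=0$ and $\Omega=[-\rho,\rho]$ with $\rho=\Lambda/(1+H)$. In every layer, let

$$\Phi_\ell(u)=\Lambda u-\tfrac H2u|u|,\qquad B_\ell=1,\qquad\psi_\ell(u)=\gamma(1-u).$$

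On $\Omega$, the derivative $\Phi_\ell'(u)=\Lambda-H|u|$ takes values in $[0,\Lambda]$ and is $H$-Lipschitz. The frozen trajectory is zero, the control strength is $\gamma$, and (C3) holds for small $\gamma$.

Here $J_\ell=\Lambda$ and $y_\ell=\gamma a_\ell$. Theorem 3.1, applied to the first $\ell$ layers, gives $z_\ell=\gamma a_\ell+O(\gamma^2)$. Hence $e_\ell=y_\ell-z_\ell$ satisfies

$$e_\ell=\Lambda e_{\ell-1}+\gamma z_{\ell-1}+\tfrac H2z_{\ell-1}|z_{\ell-1}|=\Lambda e_{\ell-1}+\gamma^2\Big(a_{\ell-1}+\tfrac H2a_{\ell-1}^2\Big)+O(\gamma^3).$$

Iterating from $e_0=0$ gives $e_M=C(0)\gamma^2+O(\gamma^3)$. Dividing by $\gamma^2$ and letting $\gamma\to0$ shows that every constant valid in (2) is at least $C(0)$. ∎
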